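# Subspace Restricted Spectral Approximation by One Projection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $C\in\mathbb{R}^{m\times n}$, and let $B\in\mathbb{R}^{m\times r}$ have orthogonal columns. The main theorem of Drineas, Kundu, Magdon-Ismail and Nambirajan states that a best rank-$k$ spectral approximation of $C$ with columns in the range of $B$ can be computed in $O(T_{svd(C)}+mnr)$ time. We give a short proof. The row space of the approximation can be fixed in advance, inside the span of the top $k$ right singular vectors of $C$. One linear system then gives the approximation, and the Pythagorean theorem bounds its error. The same formula is exactly optimal for every $k$, including the ranks at which the original algorithm guarantees only a factor $1+\epsilon$.

## 1 Introduction

A truncated SVD gives a best rank-$k$ approximation of a matrix $C\in\mathbb{R}^{m\times n}$. If the columns of the approximation must also lie in the range of $B\in\mathbb{R}^{m\times r}$, the problem becomes

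$$\min_{\substack{\Gamma\in\mathbb{R}^{r\times n}\\ \operatorname{rank}(\Gamma)\le k}}\|C-B\Gamma\|. \tag{1}$$

Projecting $C$ onto the range of $B$ and then truncating is optimal in the Frobenius norm, but in the spectral norm it guarantees only a factor $\sqrt2$ [1, 4]. Sou and Rantzer [8] showed that one can get arbitrarily close to the spectral optimum by reweighting before truncating. Kacham and Woodruff [4] give a short version of that argument. Drineas, Kundu, Magdon-Ismail and Nambirajan [3] extend it to singular weights, and state the following theorem.

**Theorem 1.** *A matrix $Z=B\Gamma$, with $\Gamma$ a minimizer of (1), can be computed deterministically in time $O(T_{svd(C)}+mnr)$.*

These arguments eliminate the subspace restriction first, and must then control the rank by counting the large singular values of a transformed matrix. We eliminate the rank restriction first, so that there is nothing to count. What remains is a matrix completion problem of the type solved by Parrott [6] and by Davis, Kahan and Weinberger [2]. We solve it directly, by projecting in an auxiliary semi-inner product, a device that goes back to Krein [5] (see [7, §125]). The proof uses no result from these works.

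### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The columns of $B$ are an orthogonal basis of a subspace $\mathcal B\subseteq\mathbb{R}^m$, and $B^\dagger=(B^TB)^{-1}B^T$. Since no $\Gamma$ has rank above $n$, we assume $k\le n$.

As in [3], arithmetic is exact and the SVD is a primitive. For an $m\times n$ matrix it is charged the usual dense cost, $T_{svd(C)}=\Theta(mn\min\{m,n\})$.

### 1.2 Matrix Background

1. Put $C_{\mathcal B}=BB^\dagger C$ and $C_{\mathcal N}=C-C_{\mathcal B}$. Their columns lie in $\mathcal B$ and $\mathcal B^\perp$ respectively, so for all $x,y\in\mathbb{R}^n$,
$$\|C_{\mathcal B}x+C_{\mathcal N}y\|^2=\|C_{\mathcal B}x\|^2+\|C_{\mathcal N}y\|^2. \tag{2}$$

2. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $C$, padded with zeros. Let $[V_k,\ V_\perp]$ be an $n\times n$ orthogonal matrix of corresponding right singular vectors, where $V_k$ holds the first $k$. Then
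$$\|Cx\|\le\sigma_{k+1}\|x\|\qquad\text{for all }x\in\operatorname{range}(V_\perp). \tag{3}$$

3. Orthogonal projection does not increase length, even when the inner product is only semidefinite. We use this fact in the following form, which is proved in Section 3.1.

**Lemma 2.** *Let $\Delta\in\mathbb{R}^{n\times n}$ be symmetric positive semidefinite. Then the linear system*
$$(V_\perp^T\Delta V_\perp)\,G=V_\perp^T\Delta V_k \tag{4}$$
*has a solution. Take any solution $G$, and put $R=(V_k-V_\perp G)V_k^T$. For every $y\in\mathbb{R}^n$, the vector $x=y-Ry$ satisfies*
$$x\in\operatorname{range}(V_\perp)\qquad\text{and}\qquad x^T\Delta x\le y^T\Delta y.$$

## 2 Main Result

Each restriction in (1) forces some error on its own. The rank restriction forces $\sigma_{k+1}$, and the subspace restriction forces $\|C_{\mathcal N}\|$. Define

$$\beta=\max\{\sigma_{k+1},\ \|C_{\mathcal N}\|\},\qquad \Delta=\beta^2I-C_{\mathcal N}^TC_{\mathcal N}. \tag{5}$$

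The matrix $\Delta$ is the weight used in [8]. It is positive semidefinite because $\beta\ge\|C_{\mathcal N}\|$.

**Theorem 3.** *Let $R$ be the matrix given by Lemma 2 for this $\Delta$. The minimum in (1) equals $\beta$, and it is attained at $\Gamma=B^\dagger CR$, that is, by*
$$Z=C_{\mathcal B}\,(V_k-V_\perp G)\,V_k^T .$$

The optimal value $\beta$ follows from [8] and is stated in [4, Corollary 5]. In [3] it is described through the *critical rank* $k^*$, the number of singular values of $C$ that exceed $\|C_{\mathcal N}\|$. Since $k<k^*$ exactly when $\sigma_{k+1}>\|C_{\mathcal N}\|$, Theorem 3 gives

$$\|C-Z\|=\begin{cases}\sigma_{k+1}, & k<k^*,\\ \|C_{\mathcal N}\|, & k\ge k^*.\end{cases}$$

This contains all three cases of [3, Theorem 3]. In the intermediate case, it replaces the bound $(1+\epsilon)\|C_{\mathcal N}\|$ by the exact value.

### 2.1 Construction Of The Approximation

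#### 2.1.1 Removing The Rank Restriction

By (3), $C$ already stretches vectors in $\operatorname{range}(V_\perp)$ by a factor of at most $\beta$. We therefore let $Z$ vanish on that subspace, which forces $\operatorname{rank}(Z)\le k$.

On a complement that is $\Delta$-orthogonal to it, namely the range of $V_k-V_\perp G$, we let $Z$ agree with $C_{\mathcal B}$. This puts the columns of $Z$ in $\mathcal B$. The two prescriptions together give $Z=C_{\mathcal B}R$.

#### 2.1.2 The Algorithm

The costs listed are for $m\ge n$. Section 3.3 reduces the other case to this one.

**Algorithm 1.**

**Input:** $C\in\mathbb{R}^{m\times n}$, $B\in\mathbb{R}^{m\times r}$, and a rank bound $k$.

**Output:** a minimizer $\Gamma$ of (1), and $Z=B\Gamma$.

| Step | Operation | Cost |
|---|---|---|
| 1 | Form $B^\dagger C$ and $C_{\mathcal N}=C-B(B^\dagger C)$. | $O(mnr)$ |
| 2 | Obtain $V_k$, $V_\perp$ and $\beta$ from the SVDs of $C$ and $C_{\mathcal N}$. | $O(T_{svd(C)})$ |
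| 3 | Form $\Delta$, and find a solution $G$ of (4) by Gaussian elimination. | $O(mn^2)$ |
| 4 | Return $\Gamma=(B^\dagger C)(V_k-V_\perp G)V_k^T$ and $Z=B\Gamma$. | $O(n^3+mnr)$ |

When $k=n$, the matrices $V_\perp$ and $G$ are empty, $R=I$, and $Z=C_{\mathcal B}$.

## 3 Proofs

### 3.1 Proof of Lemma 2

Write $\Delta=F^TF$. Then (4) is the system of normal equations for the least squares problem $FV_\perp G\approx FV_k$, so it has a solution. From $I=V_kV_k^T+V_\perp V_\perp^T$ we get

$$x=y-Ry=V_\perp\,(V_\perp^Ty+GV_k^Ty)\in\operatorname{range}(V_\perp).$$

By (4), $V_\perp^T\Delta R=0$, so $x^T\Delta Ry=0$. Hence

$$y^T\Delta y=x^T\Delta x+(Ry)^T\Delta(Ry)\ge x^T\Delta x.\qquad\square$$

### 3.2 Proof of Theorem 3

*The error $\beta$ is attained.* The matrix $\Gamma=B^\dagger CR$ has the factor $V_k^T$, so its rank is at most $k$. Put $Z=B\Gamma=C_{\mathcal B}R$. Let $y\in\mathbb{R}^n$ and $x=y-Ry$, so that

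$$(C-Z)y=C_{\mathcal B}x+C_{\mathcal N}y.$$

By Lemma 2, $x\in\operatorname{range}(V_\perp)$, so (3) gives $\|Cx\|\le\beta\|x\|$. Using (2), then this bound, then the inequality of Lemma 2, we obtain

$$\|C_{\mathcal B}x\|^2=\|Cx\|^2-\|C_{\mathcal N}x\|^2\ \le\ x^T\Delta x\ \le\ y^T\Delta y=\beta^2\|y\|^2-\|C_{\mathcal N}y\|^2. \tag{6}$$

By (2), this says that $\|(C-Z)y\|^2\le\beta^2\|y\|^2$.

*No smaller error is possible.* Let $Z'=B\Gamma'$ with $\operatorname{rank}(\Gamma')\le k$. Projecting the columns of $C-Z'$ orthogonally onto $\mathcal B^\perp$ gives $C_{\mathcal N}$, so $\|C-Z'\|\ge\|C_{\mathcal N}\|$. If $k<n$, then $Z'$ annihilates some unit vector $v$ in the span of the first $k+1$ right singular vectors of $C$, so $\|C-Z'\|\ge\|Cv\|\ge\sigma_{k+1}$. If $k=n$, then $\sigma_{k+1}=0$. Thus $\|C-Z'\|\ge\beta$. $\square$

### 3.3 Proof of Theorem 1

Algorithm 1 is correct by Theorem 3. Since $B^TB$ is diagonal, forming $B^\dagger$ costs $O(mr)$. The other operations are two SVDs, a constant number of matrix sums and products, and one consistent linear system of order at most $n$ with at most $n$ right-hand sides. For $m\ge n$, the listed costs sum to $O(T_{svd(C)}+mnr)$.

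For $m<n$, use an SVD to write $C=C'V^T$, where $C'$ is $m\times m$ and $V\in\mathbb{R}^{n\times m}$ has orthonormal columns. Run the algorithm on $C'$ with rank bound $\min\{k,m\}$ to get $\Gamma'$, and return $\Gamma=\Gamma'V^T$ and $B\Gamma$. Right multiplication by $V^T$ preserves nonzero singular values, and $C_{\mathcal N}=C'_{\mathcal N}V^T$. So the two problems have the same $\beta$, and $\|C-B\Gamma\|=\|C'-B\Gamma'\|=\beta$. The total cost is again $O(T_{svd(C)}+mnr)$. $\square$

## 4 Discussion

**Comparison with earlier proofs.** The shortest earlier argument known to us is that of Sou and Rantzer [8], as presented in [4]. For an error level slightly above the optimum, it reduces (1) to approximating $C_{\mathcal B}\Delta^{-1/2}$. It then shows, by counting eigenvalue signs, that this matrix has at most $k$ singular values above $1$. Finally it truncates the SVD of that matrix and multiplies back by $\Delta^{1/2}$.

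At the optimum itself, $\Delta$ is singular whenever $k\ge k^*$, so that formula is unavailable. A limiting argument shows that a minimizer exists, but does not compute one. The singular case is the reason for the null space analysis in [3, Lemmas 2 and 4–6], and that analysis still leaves a factor $1+\epsilon$ for some ranks.

The proof above needs no inverse square root, no law of inertia, no SVD of a transformed matrix and no limit. It never asks whether $\Delta$ is singular, or which term attains the maximum in (5). The rank bound can be read off the formula for $Z$, and the error bound is the single line (6). The proof also shows that some optimal approximation always has its rows in the span of the top $k$ right singular vectors of $C$, whatever $\mathcal B$ is.

**Relation to matrix completion.** Write $C$ as a $2\times2$ block matrix with respect to $\mathcal B\oplus\mathcal B^\perp$ and $\operatorname{range}(V_k)\oplus\operatorname{range}(V_\perp)$. Subtracting $Z$ changes only the upper left block. The untouched block row has norm $\|C_{\mathcal N}\|$, and the untouched block column has norm $\sigma_{k+1}$. The theorem of [2, 6] says that the free block can be chosen so that the whole matrix has norm equal to the larger of these two numbers. Lemma 2 and (6) amount to a proof of that classical fact. Our contribution is the choice of row space that turns (1) into such a completion, together with the resulting proof and exact algorithm.

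**Scope.** Orthogonality of the columns of $B$ was used only to form $B^\dagger$ cheaply. For an arbitrary basis, that step costs $O(T_{svd(B)})$, as it does in [3], and this is within $O(mnr)$ when $r\le n$. We do not address the question in [3] of whether the SVD of $C$ can be avoided. Faster randomized $(1+\epsilon)$-approximations are given in [4].
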